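# Optimal Unlearning in Generative Models without the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable unlearning without access to the training data is known mainly for convex losses and for structured models such as topic models. We determine the optimal worst-case rate for arbitrary well-specified families of generative models, including autoregressive language models. Suppose a model is described by $d$ bits and trained on $m$ documents. We show that any $k$ of these documents can be unlearned from $\tilde O(d)$ stored bits, with squared Hellinger error $\tilde O((k+dk^{2/3})/m)$. A matching lower bound holds for all algorithms with polynomial memory, so the optimal deletion capacity is $\tilde\Theta(\min\{m,(m/d)^{3/2}\})$. We also separate pre-training from fine-tuning. Deleting a constant fraction of the corpus takes $\tilde\Theta(d^3)$ training documents for the base model, and $\tilde\Theta(dr^2)$ for a head with $r$ parameters. The results are information-theoretic, and our algorithms are not computationally efficient.

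## 1 Introduction

A language model is usually trained once, on a corpus much larger than the model, and then adapted to many tasks. Requests to remove training documents come later, when the corpus may no longer be available. The model's owner must then imitate retraining using only what was stored and the documents named in the request.

Guarantees for this problem typically rely on structure. Some learners depend on a few sums, from which the deleted documents can be subtracted (Cao and Yang, 2015). For convex losses, a stored Hessian predicts the effect of a deletion (Guo et al., 2020; Sekhari et al., 2021). Wei et al. (2025) brought such guarantees to pre-training and fine-tuning by analyzing separable topic models through their word co-occurrence matrix.

Their work leaves two questions. The first is what can be guaranteed for modern models, such as autoregressive ones, which have no comparable structure. The second is whether unlearning for a downstream task is really easier than unlearning the base model. Their bounds suggest so, but a separation requires a lower bound. *We answer both questions at the level of information, with upper and lower bounds that match up to logarithmic factors.*

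### 1.1 Overview of Results

The corpus consists of $m$ independent documents from an unknown member of a family of at most $e^d$ distributions. We assume nothing else about the family or the length of a document. The forget set is an arbitrary subset of at most $k$ documents, and unlearning is defined as in Wei et al. (2025).

**Main Result 1** (Informal version of Theorems 2 and 3). *For every memory budget from $\tilde O(d)$ to $\mathrm{poly}(d,m)$ bits, the optimal worst-case squared Hellinger error after unlearning is*
$$\tilde\Theta\left(\min\left\{1,\ \frac{k+d\,k^{2/3}}{m}\right\}\right).$$

Table 1 compares this rate with the two generic approaches. Once $k\gtrsim d^3$, a model-sized summary achieves the same rate as keeping the whole corpus.

| Method | Memory | Error | Capacity at constant error |
|---|---|---|---|
| Retrain | whole corpus | $(d+k)/m$ | $m$ |
| Add noise and ignore the request | $d$ | $dk/m$ | $m/d$ |
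| **This paper (tight)** | $d$ | $(k+dk^{2/3})/m$ | $\min\{m,(m/d)^{3/2}\}$ |

*Table 1: Rates for arbitrary families with $m\gtrsim d$, up to logarithmic factors.*

Next, suppose that only a fine-tuned head with $r\le d$ parameters is released.

**Main Result 2** (Informal version of Theorem 4). *In the worst case, unlearning a constant fraction of the corpus at small constant error takes $m=\tilde\Theta(dr^2)$ documents for the head, against $m=\tilde\Theta(d^3)$ for the base model.*

The main tool is Theorem 1: for a bagged stable estimator, the effect of *every* deletion can be predicted from the data distribution and the deleted documents alone. This takes the place of the Newton step, and it needs no parametrization of the model.

## 2 Generative Models

### 2.1 Problem Description

Let $\mathcal X$ be a finite set of documents.

**Definition 1** (Model family). A *family of size $d$*, for an integer $d\ge1$, is a set $\mathcal F$ of distributions on $\mathcal X$ with $\ln|\mathcal F|\le d$.

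A corpus is a multiset $S$ of $m$ independent draws from some $P\in\mathcal F$, written $S\sim P^m$. We measure error by the squared Hellinger distance
$$H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$

Any autoregressive architecture whose weights occupy $d$ bits gives a family of size $d$, whatever the document length. A continuous family can be replaced by a cover of total variation radius $m^{-2}$, which changes the probabilities and errors in Theorem 2 by $O(1/m)$. For the two-word topic models of Wei et al. (2025), $d$ is then the number of entries in the topic matrix, up to a logarithm, and anchor words are not needed. They measure entrywise parameter error, so their capacities and ours are not directly comparable.

### 2.2 Downstream Adaptation

**Definition 2** (Downstream task). A *task with $r$ outputs* is a map $w:\mathcal F\to\mathbb R^r$ such that $\|w(P)-w(Q)\|\le H(P,Q)$ for all $P,Q\in\mathcal F$.

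Here $w(P)$ is the head obtained by fine-tuning the base model $P$, and $\|\cdot\|$ is the Euclidean norm. For example, suppose the tuning loss is $\lambda$-strongly convex in the head and its gradient is $L$-Lipschitz in the base model with respect to $H$. Then its minimizer, scaled by $\lambda/L$, is a task.

## 3 Unlearning

**Definition 3** (Indistinguishability). We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with $Y$ and $Y'$ exchanged.

A *scheme with memory $s$* is a pair of randomized algorithms $(\mathcal A,\mathcal U)$, which may depend on $\mathcal F,w,m,k$. The learner $\mathcal A$ maps a corpus to a string of $s$ bits. This string is everything that is kept, including the weights. The unlearner $\mathcal U$ receives the string and a forget set $U$. For the base model it outputs a distribution $Y$, with loss $H^2(Y,P)$. For a task it outputs a vector $Y$, with loss $\|Y-w(P)\|^2$.

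The next definition is that of Wei et al. (2025), adapted from Sekhari et al. (2021), with the target error left as a parameter.

**Definition 4** (Utility-preserving unlearning). A scheme *unlearns $k$ of $m$ documents with risk $\alpha$* if the following hold for every $P\in\mathcal F$ and $S\sim P^m$.

1. With probability at least $0.9$ over $S$, every $U\subseteq S$ with $|U|\le k$ satisfies
$$\mathcal U(U,\mathcal A(S))\approx_{\epsilon,\delta}\mathcal U(\emptyset,\mathcal A(S-U)).$$
2. The maximum over all such $U$ of the loss of $\mathcal U(U,\mathcal A(S))$ has expectation at most $\alpha$.

The *deletion capacity* at risk $\alpha$ is the largest such $k$.

**Lemma 1** (Gaussian mechanism; Dwork and Roth, 2014). *Let $\epsilon,\delta\in(0,1)$, $\|z-z'\|\le\Delta$ and $\sigma\ge\Delta\sqrt{2\ln(2/\delta)}/\epsilon$. Then $N(z,\sigma^2\mathrm{Id})\approx_{\epsilon,\delta}N(z',\sigma^2\mathrm{Id})$.*

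## 4 Learning and Unlearning Generative Models

**Notation.** Throughout, $m\ge10$, $1\le k\le m$ and $\epsilon,\delta\in(0,1)$. The letters $C,c$ denote positive absolute constants. We identify a multiset with its vector of counts. The random multiset $W_p$ keeps each element of $W$ independently with probability $p$.

### 4.1 Learning Algorithm and Guarantees

We first estimate $w(P)$ for a given task $w$. The base model will reduce to this case. We use the bounded tests of Baraud and Birgé (2018),
$$\psi_{Q,Q'}(x)=\frac{\sqrt{Q'(x)}-\sqrt{Q(x)}}{\sqrt{Q'(x)}+\sqrt{Q(x)}}\in[-1,1],$$
with $0/0=0$. For a signed measure $W$ on $\mathcal X$, let $\psi_{Q,Q'}(W)=\sum_xW(x)\psi_{Q,Q'}(x)$ and
$$\|W\|_{\mathcal F}=\max_{Q,Q'\in\mathcal F}|\psi_{Q,Q'}(W)|\le\sum_x|W(x)|.$$
For $n>0$, define
$$\phi_n(W)=\arg\min_{z\in\mathbb R^r}\ \max_{Q\in\mathcal F}\Big\{\|z-w(Q)\|^2-\frac8n\max_{Q'\in\mathcal F}\psi_{Q,Q'}(W)\Big\}.\tag{1}$$
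This is a center of the points $w(Q)$ that discounts each model by the evidence against it.

**Lemma 2** (Learning guarantee). *The map $\phi_n$ takes values in the convex hull of $w(\mathcal F)$, and:*

*(i) $\|\phi_n(W)-\phi_n(W')\|^2\le\frac8n\|W-W'\|_{\mathcal F}$ for all signed measures $W,W'$.*

*(ii) If $P\in\mathcal F$, $S\sim P^m$ and $n\le m$, then $\mathbb E\|\phi_n(S_{n/m})-w(P)\|^2\le128d/n$.*

The proof is in Appendix A. With $n=m$ and the embedding used in Theorem 2 below, Lemmas 1 and 2 give the first two rows of Table 1.

### 4.2 Unlearning Algorithm and Guarantees

The algorithm has three parameters:

- an estimator $\Phi$ that maps corpora to the convex hull of $w(\mathcal F)$;
- for each $Q\in\mathcal F$, a predictor $\Pi_Q$ that maps forget sets to $\mathbb R^r$, with $\Pi_Q(\emptyset)=0$;
- a tolerance $\Delta$.

All three are fixed before the corpus is seen. We say that $Q$ *certifies* $S$ if
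$$\|\Phi(S)-\Phi(S-U)-\Pi_Q(U)\|\le\Delta\quad\text{for all }U\subseteq S\text{ with }|U|\le k.\tag{2}$$

> **Algorithm 1.**
>
> *Learning.* Store a rounding $z$ of $\Phi(S)$ with $\|z-\Phi(S)\|\le m^{-1/2}$. Store a model $\hat Q$ that certifies $S$. If there is none, store $\hat Q=\bot$, where $\Pi_\bot=0$.
>
> *Unlearning.* Return $z-\Pi_{\hat Q}(U)+N(0,\sigma^2\mathrm{Id}_r)$, where $\sigma=(\Delta+2m^{-1/2})\sqrt{2\ln(2/\delta)}/\epsilon$.

**Lemma 3.** *Suppose that each $P\in\mathcal F$ certifies $S\sim P^m$ with probability at least $1-1/m$. Then Algorithm 1 has memory $O(d+r\ln(rm))$ and unlearns $k$ documents with risk at most*
$$C\max_{P\in\mathcal F}\ \mathbb E\max_{U\subseteq S,\,|U|\le k}\|\Phi(S-U)-w(P)\|^2+Cr\sigma^2 .$$

*Proof.* The hull of $w(\mathcal F)$ has diameter at most $\sqrt2$. A grid of spacing $(rm)^{-1/2}$ therefore gives the memory bound.

*Indistinguishability.* With probability at least $1-1/m$ we have $\hat Q\ne\bot$. The unlearned output is then centered within $\Delta+m^{-1/2}$ of $\Phi(S-U)$. The retrained output is always centered within $m^{-1/2}$ of $\Phi(S-U)$. Lemma 1 applies.

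*Utility preservation.* The output is centered within $\Delta+m^{-1/2}\le\sigma$ of $\Phi(S-U)$, or of $\Phi(S)$ if $\hat Q=\bot$. The noise does not depend on $U$ and has mean squared norm $r\sigma^2$. ∎

The difficulty is to make $\Delta$ much smaller than the effect of the deletion itself. The forget set is chosen after the corpus is drawn, so the retained documents need not resemble an independent sample. The next theorem shows that bagging overcomes this.

**Theorem 1** (Deletions are predictable). *Let $\phi$ map finite multisets to $\mathbb R^r$, with $\|\phi(W+V)-\phi(W)\|^2\le\kappa^2|V|$ for all $W,V$. Let $0<\rho\le1/4$, and define*
$$\Phi(S)=\mathbb E[\phi(S_{\rho/2})\mid S],\qquad I=(1+\rho k)\ln m .$$
*For every distribution $P$ on $\mathcal X$, there is a predictor $\Pi_P$ such that $P$ certifies $S\sim P^m$, with probability at least $1-1/m$, at tolerance*
$$\Delta=C\rho\kappa\big(\sqrt{kI}+I\big).$$

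**Proof sketch.** Appendix B has the full proof. By the minimax theorem, it suffices to compare two corpora that are independent given a common forget set. We interpolate between their subsamples. The derivative along this path is a sum of influences over the retained documents. The forget set is common to both corpora, so we may add its terms to both sums, which turns them into sums over whole corpora. These sums concentrate for two reasons. A subsample reveals only $O(I)$ nats about the adversary's choice, and Bessel's inequality bounds the total squared influence by about $\kappa^2k$, instead of $\kappa^2m$.

**Theorem 2** (Unlearning the base model). *Every family of size $d$ has a scheme with memory $O(d\ln(dm))$ that unlearns $k$ of $m$ documents with risk at most*
$$C\left(\frac km+\frac{d\,(k^{2/3}\ln m+\ln^2m)}{m}\cdot\frac{\ln(2/\delta)}{\epsilon^2}\right).$$
*Its output belongs to $\mathcal F$, and condition 1 of Definition 4 holds with probability at least $1-1/m$.*

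*Proof.* Apply the Johnson–Lindenstrauss lemma to the vectors $\sqrt Q$ for $Q\in\mathcal F$. It gives a map $w:\mathcal F\to\mathbb R^r$ with $r=O(d)$ and
$$\tfrac12H(P,Q)\le\|w(P)-w(Q)\|\le H(P,Q).$$
We run Algorithm 1 for this task and replace its output $Y$ by the model $Q$ whose image $w(Q)$ is nearest to $Y$. This preserves indistinguishability, and $H(Q,P)\le4\|Y-w(P)\|$.

Use Theorem 1 with $\phi=\phi_{\rho m/2}$, for which $\kappa^2=16/(\rho m)$. Lemma 2 and Jensen's inequality give
$$\mathbb E\|\Phi(S)-w(P)\|^2\le\frac{256d}{\rho m},\qquad\|\Phi(S)-\Phi(S-U)\|^2\le\kappa^2\,\frac{\rho k}2=\frac{8k}m .$$
Choose $\rho=k^{-2/3}/4$. Then $I\le2k^{1/3}\ln m$, and
$$\Delta^2\le\frac{C\rho\,(kI+I^2)}m\le\frac{C(k^{2/3}\ln m+\ln^2m)}m .$$
Lemma 3 gives the result. ∎

The exponent $2/3$ balances the cost $d/(\rho m)$ of subsampling against the cost $d\rho^2k^2/m$ of masking the prediction error.

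The learner knows at training time whether it has found a certificate. If it has not, it can keep the corpus and recompute $\Phi(S-U)$ on request. This variant is indistinguishable from retraining on *every* corpus, and the model assumption is then needed only for memory and utility.

### 4.3 A Matching Lower Bound

**Theorem 3** (Lower bound for the base model). *Let $\delta\le0.01$. For all $d,m,k$ and $s\ge1$, there is a family of size $d$ on which every scheme with memory $s$ that unlearns $k$ of $m$ documents has risk at least*
$$c\min\left\{1,\ \frac km\left(1+\frac d{k^{1/3}+\ln s}\right)\right\}.$$

The hard models are simple autoregressive ones, on documents of $O(k^3s+\ln d)$ bits. After a topic label, every bit is uniform except at most one, which is determined by a parity of earlier bits.

**Proof sketch.** Appendix C has the full proof. The topics form about $d/k^{1/3}$ blocks. Each block has about $k^{1/3}$ topics, each with about $k^{2/3}$ documents. A topic carries one sign, the value of a secret parity on its documents, and an accurate model must get most signs right.

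One block has no secret parity and contains a large topic, with about $k$ documents. Among $e^{\Theta(k^{1/3})}$ parities, some are unbalanced on this topic by $k^{2/3}$, purely by chance. The adversary picks such a parity and deletes documents so that only the imbalance survives. The block now looks like all the others, so retraining recovers the sign of the imbalance. The deleted documents say nothing about this sign, and there were too many candidates for the learner to store it.

**Corollary 1** (Optimal deletion capacity). *Fix $\epsilon$ and $\delta\le0.01$. Let $\alpha$ be below a small absolute constant, let $\alpha m\ge d\,\mathrm{polylog}(m)$, and let $Cd\ln(dm)\le s\le\mathrm{poly}(d,m)$. The deletion capacity at risk $\alpha$ that memory $s$ can guarantee for all families of size $d$ is*
$$\tilde\Theta\big(\min\{\alpha m,\ (\alpha m/d)^{3/2}\}\big).$$

*Proof.* Solve the bounds of Theorems 2 and 3 for $k$, using $k^{1/3}+\ln s\le k^{1/3}(1+\ln s)$. ∎

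## 5 Unlearning for a Downstream Task

### 5.1 Releasing the Base Model and the Head

If $Q$ is the output in Theorem 2, then $(Q,w(Q))$ is also indistinguishable from its retrained counterpart, and the head has loss at most $H^2(Q,P)$. This holds for all tasks at once. Theorem 3 still applies, since an accurate base model is released.

### 5.2 Releasing Only the Head

**Theorem 4** (Unlearning a downstream task).

*(a) Every family of size $d$ and every task with $r$ outputs have a scheme with memory $O(d+r\ln(rm))$ that unlearns $k$ of $m$ documents with risk at most*
$$C\left(\frac{d+k}m+r\sqrt{\frac{d+\ln m}m}\cdot\frac{\ln(2/\delta)}{\epsilon^2}\right).$$

*(b) Let $\delta\le0.01$, $1\le r\le d$ and $s\ge1$. There are a family of size $d$ and a task with $r$ outputs on which every scheme with memory $s$ that unlearns $k$ of $m$ documents has risk at least*
$$c\min\Big\{1,\ \frac km\max\{1,t_*\}\Big\},\qquad t_*=\min\Big\{r,\ \frac d{\ln(2ks)},\ \Big(\frac{dr^2}k\Big)^{1/3}\Big\}.$$

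*Proof of (a).* We let the stored model stand in for the corpus. Take $\Phi=\phi_m$ and
$$\Pi_Q(U)=\phi_m(mQ)-\phi_m(mQ-U).$$
By Hoeffding's inequality and a union bound over pairs of models, with probability at least $1-1/m$,
$$\|S-mP\|_{\mathcal F}\le u:=\sqrt{2m(2d+\ln(2m))}.$$
On this event, Lemma 2(i) shows that $P$ certifies $S$ at tolerance $\Delta=2\sqrt{8u/m}$. Lemma 2 also bounds the first term in Lemma 3 by $C(d+k)/m$. ∎

Part (b) is proved in Appendix C. To obtain Main Result 2, fix a small constant risk $\alpha$ and let $k$ be a small constant multiple of $\alpha m$. By (a), $m=\tilde O(dr^2)$ suffices. By (b), $m=\Omega(dr^2)$ is necessary once $r$ and $d/\ln(2ms)$ exceed a constant. For the base model, Corollary 1 gives the threshold $\tilde\Theta(d^3)$.

## 6 Related Works

**Provable unlearning.** The pattern of Algorithm 1, which predicts the retrained model and masks the error with noise, comes from Guo et al. (2020) and Sekhari et al. (2021). Wei et al. (2025) applied it to topic models. Basaran et al. (2025) replace the training data by a surrogate dataset, an idea related to Theorem 4(a). For convex losses, Huang and Canonne (2023) characterize algorithms that ignore the request. Allouah et al. (2025) and Regehr et al. (2026) obtain near-optimal rates for strongly convex losses when the retained data are available.

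**Memory lower bounds.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space needed to unlearn in classification and realizability testing. Radić et al. (2026) show that forget-only unlearning for a prescribed learner can require memorizing the dataset. Cheng et al. (2026) give a ReLU regression problem where the weights, the Hessian and the forget set do not determine the retrained model. Those results concern worst-case datasets and prescribed empirical targets. Our lower bounds allow every statistically accurate learner and hold on well-specified random data.

**Robustness, privacy and stability.** Bun et al. (2019) give differentially private learners for arbitrary finite families. The tests in (1) come from ρ-estimation (Baraud and Birgé, 2018), and its min–max form is modeled on Hölder extension arguments (Minty, 1970). Lemma 4 is a form of the stability of bagging established by Soloff et al. (2024a,b). Controlling selection bias through relative entropy follows Russo and Zou (2016). The lower bound uses Ingster's second-moment method and the standard information argument for the index problem. To our knowledge, Theorem 1, the hard family and the resulting rates are new.

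## 7 Conclusion

Every well-specified generative model can be trained so that it supports unlearning from a summary of about its own size. The optimal worst-case error is $\tilde\Theta((k+dk^{2/3})/m)$, and releasing only a small head provably reduces the data needed to support large deletions.

The main limitation is computational. Our learner searches the whole family, and the predictor of Theorem 1 solves an exponentially large convex program, so the results do not certify models trained by gradient descent. As in Definition 4, the guarantee covers the output after one batch of deletions, and not the stored string. The lower bounds use documents longer than the memory, and particular families may admit better rates. For downstream tasks we have located the threshold for linear capacity, but the full rate below that threshold remains open.

## A Proof of Lemma 2

Let $G_W(z)$ be the objective in (1). The function $G_W(z)-\|z\|^2$ is convex, so the minimizer is unique and
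$$G_W(z)\ge G_W(\phi_n(W))+\|z-\phi_n(W)\|^2 .\tag{3}$$
Projecting $z$ onto the hull of $w(\mathcal F)$ increases none of the distances $\|z-w(Q)\|$, so the minimizer lies in the hull.

**(i)** We have $|G_W-G_{W'}|\le\frac8n\|W-W'\|_{\mathcal F}$ everywhere. Apply (3) to $W$ at $z=\phi_n(W')$ and to $W'$ at $z=\phi_n(W)$. Adding the two inequalities gives the claim.

**(ii)** Fix $Q$ and write $a=\sqrt P$, $b=\sqrt Q$ and $H=H(P,Q)$. All sums below run over documents with $a+b>0$. Since $\sum(b^2-a^2)=0$,
$$\mathbb E_P\psi_{P,Q}=\sum\Big(a^2\frac{b-a}{a+b}-\frac{b^2-a^2}4\Big)=-\sum(a-b)^2\frac{3a+b}{4(a+b)}\le-\frac{H^2}4 .$$
Also $\mathbb E_P\psi_{P,Q}^2\le H^2$. Let $W=S_{n/m}$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\psi_{P,Q}(W)/8}\le\exp\big(n(\mathbb E_Pe^{\psi_{P,Q}/8}-1)\big)\le e^{-nH^2/64}.$$
Define $\xi=\max_Q\{\psi_{P,Q}(W)+nH^2(P,Q)/8\}$. Then $\mathbb Ee^{\xi/8}\le|\mathcal F|$, so $\mathbb E\xi\le8d$.

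For every $Q$ we have $\psi_{Q,P}(W)=-\psi_{P,Q}(W)\ge nH^2(P,Q)/8-\xi$. By Definition 2, this gives $G_W(w(P))\le8\xi/n$. On the other hand, the term $Q=P$ in (1) gives $G_W(z)\ge\|z-w(P)\|^2-8\xi/n$. Therefore $\|\phi_n(W)-w(P)\|^2\le16\xi/n$, and we take expectations. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

**Lemma 4.** *Let $h$ map multisets to $\mathbb R^r$, and let $\bar h(W)=\mathbb Eh(W_{1/2})$. Then, summing with multiplicity,*
$$\sum_{x\in W}\|\bar h(W)-\bar h(W-x)\|^2\le\mathbb E\|h(W_{1/2})\|^2 .$$

*Proof.* Let $\varepsilon_x=1$ if $x$ is kept and $\varepsilon_x=-1$ otherwise. Then $\bar h(W)-\bar h(W-x)=\mathbb E[\varepsilon_xh(W_{1/2})]$. The variables $\varepsilon_x$ are orthonormal, so Bessel's inequality applies. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_N\in\mathbb R^r$ be independent with $\|Y_i\|\le\kappa$. Put $M=\|\sum(Y_i-\mathbb EY_i)\|$, $\hat v=\sum\|Y_i\|^2$ and $v=\mathbb E\hat v$. With $0/0=0$,*
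$$\mathbb E\exp\frac{M^2}{8(\hat v+v)}\le\sqrt2,\qquad\mathbb E\exp\frac{v/2-\hat v}{\kappa^2}\le1 .$$

*Proof.* We use a standard symmetrization. Let $Y_i'$ be independent copies of the $Y_i$. The map $(x,y)\mapsto\exp(\|x\|^2/(8y))$ is convex, so the first expectation is at most
$$\mathbb E\exp\frac{\|\sum(Y_i-Y_i')\|^2}{8\sum(\|Y_i\|^2+\|Y_i'\|^2)} .$$
Swapping $Y_i$ and $Y_i'$ preserves the denominator. The last expression is therefore an average of terms $\mathbb E_\varepsilon\exp(\frac14\|\sum\varepsilon_ic_i\|^2)$, with independent uniform signs $\varepsilon_i$ and $\sum\|c_i\|^2\le1$. For a standard Gaussian vector $\Gamma$, each term equals
$$\mathbb E\exp\Big(\tfrac1{\sqrt2}\sum\varepsilon_i\langle\Gamma,c_i\rangle\Big)\le\mathbb E\exp\Big(\tfrac14\sum\langle\Gamma,c_i\rangle^2\Big)\le\mathbb Ee^{\Gamma_1^2/4}=\sqrt2 .$$
The last inequality is Jensen's, with weights $\|c_i\|^2$. The second claim follows from $e^{-y}\le1-y/2$ on $[0,1]$. ∎

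**Lemma 6** (Shearer's inequality). *Let $X$ be a random element of $\mathcal X^N$. Let $A\subseteq[N]$ be an independent random set that contains each index with probability $p$. Then $\mathbb E_A\,\mathrm{KL}(X_A\|P^{|A|})\le p\,\mathrm{KL}(X\|P^N)$.*

*Proof.* Let $K_i$ be the expected divergence from $P$ of the law of $X_i$ given $X_1,\dots,X_{i-1}$. The chain rule gives $\mathrm{KL}(X\|P^N)=\sum_iK_i$. The chain rule and convexity give $\mathrm{KL}(X_A\|P^{|A|})\le\sum_{i\in A}K_i$. Average over $A$. ∎

We also use the Donsker–Varadhan inequality, $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X$.

### B.2 The Proof

Write $S=(x_1,\dots,x_m)$. For an index set $J$, the subsequence $x_J$ is read as a multiset when it is passed to an estimator. For $|J|\le k$, the effect of deleting $J$ is
$$D(S,J)=\Phi(S)-\Phi(x_{[m]\setminus J}).$$

**Step 1: Reduction to two corpora.** An *adversary* is a law $\pi$ of pairs $(S,J)$ with $|J|\le k$ whose $S$-marginal is pointwise at most $mP^m$. Draw $(S,J)\sim\pi$. Let $S'=(x_1',\dots,x_m')$ be a conditionally independent copy of $S$ given $(J,x_J)$, so that $x'_J=x_J$. We will show that for every adversary,
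$$\mathbb E\|D(S,J)-D(S',J)\|\le\Delta .\tag{4}$$

To see that this suffices, consider the game with payoff $\mathbb E_\pi\|D(S,J)-\Pi(J,x_J)\|$, where $\Pi$ takes values in the convex hull of the values of $D$. Against a given $\pi$, the conditional mean of $D$ has payoff at most $\Delta$, by (4) and Jensen's inequality. Both strategy sets are compact, convex and finite-dimensional. The payoff is continuous, linear in $\pi$ and convex in $\Pi$. By the minimax theorem, a single $\Pi$ has payoff at most $\Delta$ against all adversaries.

The game is invariant under permutations of $[m]$. Averaging $\Pi$ over these permutations preserves the bound and makes $\Pi$ a function of the multiset $x_J$ alone. We may set $\Pi(\emptyset)=0$, since $D(S,\emptyset)=0$.

Suppose that (2) failed for $\Pi_P=\Pi$ with probability at least $1/m$. Conditioning $P^m$ on failure and choosing a violating $J$ would give an adversary with payoff greater than $\Delta$. So it remains to prove (4).

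**Step 2: Interpolation.** For $\tau\in[0,1]$, put $p=\rho\tau$ and $p'=\rho(1-\tau)$. Given $(S,S',J)$, draw three independent sets:

- $A\subseteq[m]$, containing each index independently with probability $p$;
- $A'\subseteq[m]$, containing each index independently with probability $p'$;
- $B\subseteq J$, containing each index of $J$ independently with probability $\rho$.

Let $W'=x'_{A'\setminus J}$ and $W=x_{A\setminus J}+W'$. With $\bar\phi(T)=\mathbb E\phi(T_{1/2})$, define
$$f(T)=\bar\phi(T+x_B)-\bar\phi(T),\qquad g(y)=f(W+y)-f(W).$$
Adding one document changes $\bar\phi$ by at most $\kappa/2$, so $\|g(y)\|\le\kappa$ for all $y$.

For the rest of this step, expectations are conditional on $(S,S',J)$. The polynomial $F(\tau)=\mathbb Ef(W)$ satisfies $F(1)=D(S,J)$ and $F(0)=D(S',J)$. Differentiating in each inclusion probability gives
$$F'(\tau)=\rho\sum_{i\notin J}\Big(\mathbb E[g(x_i)\mid i\notin A]-\mathbb E[g(x_i')\mid i\notin A']\Big).$$
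For $i\in J$, we have $x_i=x_i'$, and $g$ does not depend on whether $i$ lies in $A$ or $A'$. The corresponding summand is zero, so we may extend the sum to all $i\in[m]$. Writing $Pg=\mathbb E_{y\sim P}g(y)$, we obtain $F'(\tau)=\rho\,\mathbb E[Z-Z']$, where
$$Z=\frac1{1-p}\sum_{i\notin A}g(x_i)-m\,Pg,\qquad Z'=\frac1{1-p'}\sum_{i\notin A'}g(x_i')-m\,Pg .$$

From now on, expectations are over all randomness. We will show that for $0<\tau<1$,
$$\mathbb E\|Z\|\le C\kappa\big(\sqrt{kI/\tau}+I\big).\tag{5}$$
Exchanging $S$ and $S'$ gives the same bound for $Z'$, with $1-\tau$ in place of $\tau$. Integrating over $\tau$ then proves (4).

**Step 3: Total influence.** Define
$$M=\Big\|\sum_{i\notin A\cup B}(g(x_i)-Pg)\Big\|,\qquad\hat v=\sum_{i\notin A\cup B}\|g(x_i)\|^2,\qquad v=(m-|A\cup B|)\,P\|g\|^2 .$$
We have $f=\bar h$ for the function $h(T)=\mathbb E\phi(T+(x_B)_{1/2})-\phi(T)$, which satisfies $\|h\|^2\le\kappa^2|B|$. By Lemma 4,
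$$\sum_{i\in A\setminus J}\|f(W)-f(W-x_i)\|^2\le\kappa^2|B| .$$
For $i\notin J$, conditioning on everything except whether $i\in A$ gives
$$\mathbb E\big[\mathbf 1_{i\notin A}\|g(x_i)\|^2\big]=\frac{1-p}p\,\mathbb E\big[\mathbf 1_{i\in A}\|f(W)-f(W-x_i)\|^2\big].$$
The indices in $J$ contribute at most $\kappa^2k$ to $\hat v$. Since $\mathbb E|B|\le\rho k$,
$$\mathbb E\hat v\le\frac{\kappa^2\rho k}p+\kappa^2k\le\frac{2\kappa^2k}\tau .\tag{6}$$

**Step 4: Change of measure.** The objects $g,M,\hat v,v$ are functions of the tuple
$$\Xi=(S,\ A,\ A^\circ,\ B,\ W'),\qquad A^\circ=A\cap J,$$
through the formula $W=x_{A\setminus A^\circ}+W'$. Consider a reference law under which the five components are independent and distributed as follows:

- $S\sim P^m$, and $A$ has its true law;
- $A^\circ$ and $B$ each contain every index of $[m]$ independently with probability $1/m$;
- $W'$ is a sequence of independent draws from $P$, whose length is uniform on $\{0,\dots,m\}$.

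We bound the divergence of the true law of $\Xi$ from this reference by the chain rule. The component $S$ contributes at most $\ln m$, and $A$ contributes nothing. A set of size $j$ has reference probability at least $e^{-2}m^{-j}$. Both $A^\circ$ and $B$ have expected size at most $\rho k$, so each contributes at most $\rho k\ln m+2$.

For $W'$, convexity allows us to condition further on $J$ and $A'$. By Lemma 6, its contribution is at most
$$\ln(m+1)+\rho\;\mathbb E\,\mathrm{KL}\big(\pi(x_{[m]\setminus J}\mid J,x_J)\,\big\|\,P^{m-|J|}\big).$$
By the chain rule, the expectation here is at most $\mathrm{KL}(\pi\|P^m\otimes\mathrm{Unif})$, where $\mathrm{Unif}$ is uniform on the at most $(m+1)^k$ possible sets $J$. Since $\pi(S,J)\le mP^m(S)$, this is at most $\ln m+k\ln(m+1)$. Adding all contributions and using $m\ge10$, the total divergence is at most $5I$.

Under the reference law, condition on $(A,A^\circ,B,W',x_{A\cup B})$. Then $g$ is fixed, and the documents $x_i$ with $i\notin A\cup B$ are independent draws from $P$. So Lemma 5 holds under the reference law. The Donsker–Varadhan inequality now gives, under the true law,
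$$\mathbb E\frac{M^2}{\hat v+v}\le48I,\qquad\mathbb Ev\le2\,\mathbb E\hat v+10\kappa^2I .\tag{7}$$

**Step 5: Conclusion.** By (6) and (7), $\mathbb E(\hat v+v)\le C\kappa^2(k/\tau+I)$. The Cauchy–Schwarz inequality gives
$$\mathbb EM\le\sqrt{48I\,\mathbb E(\hat v+v)}\le C\kappa\big(\sqrt{kI/\tau}+I\big).$$
Since $(1-p)Z=\sum_{i\notin A}(g(x_i)-Pg)+(pm-|A|)Pg$, we have
$$\tfrac12\|Z\|\le M+2\kappa|B|+\big|pm-|A|\big|\cdot\|Pg\| .$$
The middle term has mean at most $2\kappa\rho k\le2\kappa I$. By Cauchy–Schwarz, the last term has mean at most $(m\,\mathbb EP\|g\|^2)^{1/2}$.

Given $J$, the size $|A\cup B|$ has mean at most $m/2$ and variance at most $m/4$. It therefore exceeds $3m/4$ with probability at most $4/m$. Hence $m\,\mathbb EP\|g\|^2\le4\,\mathbb Ev+4\kappa^2\le C\kappa^2(k/\tau+I)$. This proves (5), and with it Theorem 1. ∎

## C Lower Bound Proofs

### C.1 The Hard Family

**Proposition 1.** *Let $\delta\le0.01$, and let $t\ge2$ and $b,s\ge1$ be integers with $tk\le m$. For an absolute constant $C_0\ge1$, there are a family with*
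$$\ln|\mathcal F|\le C_0\,t\,\big(b+k/b^2+\ln(2ks)\big)$$
*and a task with $tb$ outputs on which every scheme with memory $s$ that unlearns $k$ of $m$ documents has risk at least $c\,tk/m$.*

*Proof.* Set
$$\mu=\frac k{2000\,bm},\qquad\ell=\lceil k/b^2\rceil+20,\qquad N=k^2s .$$
A document is either a blank symbol $\circ$ or a triple $(h,i,y)$. Its *label* $(h,i)\in[t]\times[b]$ names a block and a topic. Its *body* is $y=(y_1,\dots,y_N)\in(\mathbb F_2^\ell)^N$.

A *key* is a pair $\chi=(u,v)$ with $u\in[N]$ and $0\ne v\in\mathbb F_2^\ell$. It defines the sign $\chi(y)=(-1)^{\langle v,y_u\rangle}$. On a uniform body, any two distinct keys give independent uniform signs. Let $\nu_{hi}$ be uniform on the documents with label $(h,i)$, and let $\nu_{hi}[\chi=a]$ be this law conditioned on $\chi(y)=a$.

A parameter $\omega$ consists of a special label $(h^*,i^*)$, keys $\chi_1,\dots,\chi_t$, and signs $a\in\{\pm1\}^{t\times b}$. Write $a^*=a_{h^*i^*}$. Define a *kept* measure and a *deleted* measure, of total mass one:
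$$K=\mu\sum_{h,i}\nu_{hi}[\chi_h=a_{hi}]+\big(1-(tb+2b-1)\mu\big)\mathbf 1_\circ,$$
$$L=b\mu\,\nu_{h^*i^*}+\mu\sum_{i\ne i^*}\nu_{h^*i}[\chi_{h^*}=-a_{h^*i}].$$
Let $P_\omega$ be $K+L$ with the single term $\mu\,\nu_{h^*i^*}[\chi_{h^*}=a^*]$ replaced by $\mu\,\nu_{h^*i^*}$. Under $P_\omega$, all bodies in block $h^*$ are uniform. The topic $i^*$ of that block has mass $(b+1)\mu$, and its other topics have mass $2\mu$. In particular, $P_\omega$ depends on neither the key nor the signs of block $h^*$.

Let $\mathcal F=\{P_\omega\}$. There are at most $tb(N2^\ell)^t2^{tb}$ parameters, which gives the size bound. With $\lambda=\sqrt{\mu/8}$, define
$$w(P_\omega)_{hi}=\lambda a_{hi}\ \text{ for }h\ne h^*,\qquad w(P_\omega)_{h^*i}=0 .$$

To check Definition 2, suppose that $w(P)$ and $w(P')$ differ at $(h,i)$. On this label, one of the two models, say $P$, equals $\mu\,\nu_{hi}[\chi=a]$ for some $\chi$ and $a$. The other either is uniform with mass at least $2\mu$, or equals $\mu\,\nu_{hi}[\chi'=-a]$ for some $\chi'$. In both cases it puts mass at least $\mu/2$ where $P$ vanishes. The label thus contributes at least $\mu/2$ to $H^2(P,P')$, and at most $4\lambda^2=\mu/2$ to $\|w(P)-w(P')\|^2$.

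**The experiment.** Draw $\omega$ uniformly. Make $m$ independent draws, each of which produces a kept document according to $K$ or a deleted document according to $L$. Let $R$ and $U$ be the kept and deleted multisets, and let $S=R+U$. Put
$$Y=\mathcal U(U,\mathcal A(S)),\qquad Y'=\mathcal U(\emptyset,\mathcal A(R)),$$
with $Y=0$ if $|U|>k$. We use the convention $\operatorname{sign}(0)=1$. Assume that the risk is at most $\lambda^2(t-1)b/1000$, a quantity of order $tk/m$. We derive a contradiction.

**Step 1: The corpus looks like a sample from $P_\omega$.** Fix all of $\omega$ except the key $\chi=\chi_{h^*}=(u,v)$. The density of $K+L$ with respect to $P_\omega$ is
$$1+\frac{a^*}{b+1}\,\chi(y)\,\mathbf 1\{\text{the label is }(h^*,i^*)\}.$$
Consider $j\le m$ independent documents with such densities, where each may use its own fixed sign in place of $a^*$. Fix $u$, average their joint law over $v$, and let $\Lambda_u$ be its density with respect to $P_\omega^j$. Distinct keys are orthogonal, so for independent uniform $v,v'$,
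$$\mathbb E_{P_\omega^j}\Lambda_u^2=\mathbb E_{v,v'}\Big(1+\frac\mu{b+1}\mathbf 1_{v=v'}\Big)^j\le1+\frac{e^{k/(2000b^2)}}{2^\ell-1}\le1+10^{-6}.\tag{8}$$
Hence, given $P_\omega$, the law of $S$ is within total variation $0.001$ of $P_\omega^m$.

Let $\mathcal G$ be the event that $|U|\le k$ and that $S$ has the property in condition 1 of Definition 4. Since $\mathbb E|U|\le k/1000$,
$$\Pr[\mathcal G^c]\le0.1+0.001+0.001=0.102 .$$

**Step 2: The unlearned model reveals $a^*$.** Let $(h,i)$ be a uniform label with $h\ne h^*$. Each wrong sign outside block $h^*$ costs at least $\lambda^2$ in loss. The risk assumption and Step 1 therefore give
$$\Pr[\operatorname{sign}Y_{hi}\ne a_{hi}\text{ and }\mathcal G]\le0.001+0.001 .$$
Apply indistinguishability conditionally on $(\omega,R,U,h,i)$. Since $\epsilon<1$,
$$\Pr[\operatorname{sign}Y'_{hi}\ne a_{hi}]\le0.002e+0.01+0.102<0.118 .$$

The measure $K$ does not depend on $(h^*,i^*)$. So $(R,a)$, and hence $(Y',a)$, is independent of the labels $(h^*,i^*)$ and $(h,i)$. Each of these labels is uniform on $[t]\times[b]$. The last bound therefore also holds at $(h^*,i^*)$. Indistinguishability in the other direction now gives
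$$\Pr[\operatorname{sign}Y_{h^*i^*}\ne a^*]\le0.118e+0.01+0.102<0.44 .\tag{9}$$

**Step 3: The unlearner cannot know $a^*$.** Fix all of $\omega$ except $a^*$ and $\chi=\chi_{h^*}$. In hybrid $j$, the first $j$ draws use $a^*=1$ and the rest use $a^*=-1$. We compare the laws of $(U,\mathcal A(S))$ in hybrids $j-1$ and $j$.

These hybrids differ only when draw $j$ is a kept document with label $(h^*,i^*)$, which has probability $\mu$. In that case $U$ is determined by the other draws. Let $T$ be the multiset of the other $m-1$ documents. For fixed $T$ and $x=(h^*,i^*,y)\sim\nu_{h^*i^*}$, define
$$\beta_u(T)=\max_{v\ne0}\ \mathrm{TV}\Big(\mathcal A(T+x)\ \big|\ \langle v,y_u\rangle=0,\ \ \mathcal A(T+x)\ \big|\ \langle v,y_u\rangle=1\Big).$$
The two laws are within total variation $\mu\,\mathbb E\beta_u(T)$, where $u$ is the first component of $\chi$.

For each fixed $T$, Pinsker's inequality and data processing bound $\beta_u(T)^2$ by twice the mutual information between $y_u$ and $\mathcal A(T+x)$. The words $y_1,\dots,y_N$ are independent, so these informations sum to at most the entropy of an $s$-bit string. Thus
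$$\sum_{u=1}^N\beta_u(T)^2\le2s .$$
Given $u$, the other $m-1$ documents have a density $\Lambda_u$ satisfying (8). By Cauchy–Schwarz,
$$\mathbb E\beta_u(T)=\frac1N\sum_u\mathbb E_{P_\omega^{m-1}}[\Lambda_u\beta_u]\le\sqrt{(1+10^{-6})\frac{2s}N}\le\frac2k .$$

Summing over the $m$ hybrid steps, the laws of $(U,\mathcal A(S))$ under $a^*=1$ and $a^*=-1$ differ by at most $2m\mu/k\le0.001$. Every guess of $a^*$ based on them errs with probability at least $0.499$. This contradicts (9). ∎

### C.2 Proof of Theorem 4(b)

Let $t_0=\min\{m/k,t_*\}$. We must show that the risk is at least $c\,\frac km\max\{1,t_0\}$. Put $\gamma=1/(3C_0)$ and $t=\lfloor\gamma t_0/2\rfloor$.

Suppose first that $t\ge2$. Take $b=\lfloor\gamma r/t\rfloor$, so that $b\ge\gamma r/(2t)\ge1$. Then $tk\le m$, and
$$tb\le\gamma r\le\gamma d,\qquad\frac{tk}{b^2}\le\frac{4t^3k}{\gamma^2r^2}\le\gamma d,\qquad t\ln(2ks)\le\gamma d .$$
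The family of Proposition 1 therefore has size $d$. Padding its task with zeros to $r$ outputs gives the claim.

If $t<2$, then $t_0$ is bounded by a constant, and it suffices to prove the bound $ck/m$. We use the standard argument of deleting all informative samples (see, e.g., Regehr et al., 2026). On the three documents $\circ,+,-$, let
$$P_\pm=(1-\mu)\mathbf 1_\circ+\mu\mathbf 1_\pm,\qquad\mu=\frac k{1000m},\qquad w(P_\pm)=\pm\sqrt{\mu/2},$$
again padded with zeros. Request the deletion of all nonblank documents. This request has size at most $k$ with probability at least $0.999$.

If the risk were at most $\mu/2000$, then under each of $P_+$ and $P_-$ the retrained output would have the wrong sign with probability at most $0.001e+0.01+0.101<1/2$. But the retained corpus has the same law under both, a contradiction. ∎

### C.3 Proof of Theorem 3

Take the family and task of Theorem 4(b) with $r=d$. Given a scheme for the base model with output $Y$, let $Q\in\mathcal F$ be nearest to $Y$ in Hellinger distance, and return $w(Q)$. This preserves memory and indistinguishability, and
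$$\|w(Q)-w(P)\|\le H(Q,P)\le2H(Y,P).$$
The risk for the base model is thus at least a quarter of the bound in Theorem 4(b). For $r=d$,
$$t_*=\min\Big\{\frac d{\ln(2ks)},\ \frac d{k^{1/3}}\Big\}\ge\frac{c\,d}{k^{1/3}+\ln s},$$
which gives the theorem. ∎
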